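# THE HUB MECHANISM OF SEMI-SUPERVISED LEARNING ON NEAREST NEIGHBOR GRAPHS OF LARGE DIMENSIONAL GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines the limiting performance of semi-supervised learning on the Euclidean $k$-nearest neighbor graph of $n$ points drawn from a Gaussian mixture. The number $k\ge2$ is fixed, the effective dimension is much larger than $\log^3n$, and the class means and covariances differ at a critical scale. Almost all edges are shown to end in a set of $n^{2/3+o(1)}$ hubs, which reduces the graph to a bipartite block model. This gives the Bayes risk of the graph in closed form. For asymptotically distinct classes, any diverging number of labels suffices to attain it. We also find the limiting scores of Laplacian regularization for every normalization $\alpha\le0$ when a fixed fraction of the data is labeled. Finally, for symmetric mixtures, the PageRank method with recentered scores attains the Bayes risk of the graph from only $n^\nu$ labels, for every $\nu\in(0,1)$ other than $1/3$ and $2/3$.

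***Index Terms***— semi-supervised learning, nearest neighbor graphs, hubness, Bayes risk, performance analysis

## 1. INTRODUCTION

Semi-supervised learning classifies a dataset of which only a part carries labels. Its value depends on whether the unlabeled part improves the result.

Graph-based methods join similar points and propagate the labels along the edges [1, 2, 3]. Mai and Couillet [4, 5] analyzed them for large dimensional Gaussian mixtures, with weights given by a smooth function of the distance. They found that, among the usual normalizations, only PageRank gives meaningful decisions, and that even this method gains asymptotically nothing from unlabeled data. They later obtained such a gain by using signed weights [6]. Their analysis rests on a Taylor expansion of the kernel. No such expansion is available for the $k$-nearest neighbor graph commonly used in practice, and [4] leaves that graph as an open problem.

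The Bayes risk is known for isotropic two-class mixtures when the coordinates of the data are observed [7]. For sparse graphs built from such mixtures, the closest results concern thresholded inner products and give conditions for almost exact or exact recovery [8, 9]. Euclidean neighbor graphs have an additional feature: a few central points, called hubs, occur in very many neighbor lists [10, 11]. Hubs are usually treated as a defect to remove [12], although experiments show that they can assist clustering [13].

We show that hubs govern the learning problem. For fixed $k\ge2$ and the Gaussian model of Section 3.1, the analysis leads to three conclusions.

(i) The Bayes risk of the graph is the error of an observer who is told the classes of the $k$ neighbors. For distinct classes it is attained with any diverging number of labels, however weak the signal on each edge.

(ii) For symmetric mixtures with a fixed fraction of labels, a normalization $\alpha$ of order $-1/\log n$ attains this risk. For $k\ge3$ the PageRank method does not, and it improves when enough labels are removed.

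(iii) For symmetric mixtures with $n^\nu$ labels, $\nu\in(0,1)\setminus\{1/3,2/3\}$, the recentered PageRank method attains this risk. Unlabeled data are then as useful as if they were labeled, in contrast with the smooth kernel case.

## 2. OPTIMIZATION FRAMEWORK

Let $x_1,\dots,x_n\in\mathbb R^p$ have classes $y_1,\dots,y_n\in\{1,\dots,K\}$. The classes are known on $\mathcal S=\{1,\dots,n_{[l]}\}$, with $n_{[l]}<n$. The labeled points of class $a$ form the set $\mathcal S_a$, of size $n_{[l]a}$.

Let $N_i$ be the ordered list of the $k$ nearest neighbors of $x_i$. Set $A_{ij}=1_{j\in N_i}$ and $W_{ij}=\max(A_{ij},A_{ji})$. The degrees are $d_i=\sum_jW_{ij}\ge k$, and we write $D=\operatorname{diag}(d_i)$ and $P=D^{-1}W$.

The method studied in [4] minimizes
$$\sum_a\sum_{i,j}W_{ij}\,(d_i^\alpha F_{ia}-d_j^\alpha F_{ja})^2$$
subject to $F_{ia}=1_{y_i=a}$ on $\mathcal S$. In labeled and unlabeled blocks, its solution is the case $\gamma=1$ of
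$$F_{[u]}=\gamma\big(I-\gamma D_{[u]}^{-1-\alpha}W_{[uu]}D_{[u]}^{\alpha}\big)^{-1}D_{[u]}^{-1-\alpha}W_{[ul]}D_{[l]}^{\alpha}F_{[l]}.\tag{1}$$
Values $\gamma\in(0,1)$ give damped propagation. The choices $\alpha=0,-\frac12,-1$ are the standard Laplacian, normalized Laplacian and PageRank methods.

Let $X_t$ be the random walk with transition matrix $P$, and $\tau$ its hitting time of $\mathcal S$. Expanding the inverse in (1) gives
$$F_{ia}=\mathbb E_i\big[\gamma^\tau(d_{X_\tau}/d_i)^\alpha\,1\{\tau<\infty,\ y_{X_\tau}=a\}\big].\tag{2}$$
Formula (2) also defines $F$ when some component contains no label. Following [4], point $i$ is assigned to a class $\hat y_i$ maximizing $\hat F_{ia}=nF_{ia}/n_{[l]a}$.

In the theorems, $i$ is a uniformly chosen unlabeled index and $\mathrm{Err}=\mathbb P(\hat y_i\ne y_i)$. We write $v_{ib}$ for the number of members of $N_i$ in class $b$, and $v_i=(v_{ib})_b$. The vector $v_i$ is not observed.

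## 3. MODEL AND THEORETICAL RESULTS

### 3.1. Model and assumptions

The pairs $(x_j,y_j)$ are i.i.d., with $\mathbb P(y_j=a)=c_a>0$ and $x_j\sim\mathcal N(\mu_a,C_a)$ given $y_j=a$. The integers $K,k\ge2$ and the $c_a$ are fixed. The other parameters depend on $n$. Put
$$L=\log n,\qquad V=\operatorname{tr}C_1^2,\qquad\theta=\sqrt{L/(3V)}.$$

**Assumption 1 (Growth rate).** *As $n\to\infty$, $\max_a\|C_a\|=O(1)$ and $V/L^3\to\infty$. Moreover, the following finite limits exist:*

1. $\theta\|\mu_a-\mu_b\|^2+\theta^2\operatorname{tr}(C_a-C_b)^2\to\Delta_{ab}$;
2. $\theta\operatorname{tr}(C_b-C_1)\to g_b$ *and* $\theta^2\operatorname{tr}(C_b^2-C_1^2)\to h_b$.

This assumption is in force throughout. It allows $p$ proportional to $n$, and it implies $\theta L\to0$. Define
$$\Pi_{ab}=\frac{c_b\,e^{2h_b-g_b-\Delta_{ab}}}{\sum_{b'}c_{b'}e^{2h_{b'}-g_{b'}-\Delta_{ab'}}},\qquad\pi_b=\sum_ac_a\Pi_{ab},\qquad\tilde\Pi_{ba}=\frac{c_a\Pi_{ab}}{\pi_b},\qquad R=\tilde\Pi\,\Pi.$$
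The stochastic matrix $R$ has positive entries and $\pi R=\pi$. Hence the rows of $R^m$ converge geometrically to $\pi$.

The classes are called *distinct* if $\Delta_{ab}>0$ for all $a\ne b$. The mixture is called *symmetric* if $c_a=1/K$, $g_a=h_a=0$ and $\Delta_{ab}=\Delta>0$ for all $a\neq b$. In that case
$$\Pi=\tilde\Pi=\varepsilon I+\frac{1-\varepsilon}K11^T,\qquad\varepsilon=\frac{1-e^{-\Delta}}{1+(K-1)e^{-\Delta}}.$$
For example, the balanced mixture $\mathcal N(\pm\mu,I_p)$ has $\varepsilon=\lim\tanh\big(2\|\mu\|^2\sqrt{L/(3p)}\big)$.

### 3.2. Principle and results

For centered data, the terms $\|x_j\|^2$ and $2x_i^Tx_j$ in $\|x_i-x_j\|^2$ have variances close to $2V$ and $4V$. Being the nearest of $n$ candidates is a large deviation of cost $\log n$, which these terms share in the ratio $1:2$. Neighbors should therefore come from a fraction $n^{-1/3}$ of the data with unusually small norm.

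Accordingly, set
$$\eta_j=\theta\big(\operatorname{tr}C_{y_j}-\|x_j-\mu_{y_j}\|^2\big)-\tfrac23L,\qquad\omega_j=n^{-2/3}\exp\Big(\eta_j-\frac{3\eta_j^2}{8L}\Big).$$
The *hubs* are the members of $H=\{j:|\eta_j|\le L^{3/4}\}$, and $H_b$ is the set of hubs of class $b$. Let $\rho_b$ be the probability measure on $H_b$ proportional to $\omega_j$, and put $q_a=\sum_b\Pi_{ab}\rho_b$. Let $\mathcal F$ be the $\sigma$-field generated by all the classes, the set $H$ and $(x_j)_{j\in H}$.

**Proposition 1.** *With probability tending to one, $|H|=n^{2/3+o(1)}$ and $\rho_b(j)=n^{-2/3+o(1)}$ uniformly on $H_b$. On an extended probability space, there are lists $J_j=(J_{j1},\dots,J_{jk})$, $j\notin H$, such that:*

*(i) given $\mathcal F$, all the $J_{jr}$ are independent and $J_{jr}\sim q_{y_j}$;*

*(ii) $N_j=J_j$ for all but $o_P(n)$ indices $j\notin H$.*

An ordinary point is thus seen through only $k$ edges, whereas its neighbors are each seen through about $n^{1/3}$ edges. The classes of the hubs can be learned almost perfectly, and all the remaining uncertainty lies in the last $k$ edges. Define
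$$\mathsf p(a\mid v)=\frac{c_a\prod_b\Pi_{ab}^{v_b}}{\sum_{a'}c_{a'}\prod_b\Pi_{a'b}^{v_b}},\qquad\mathcal E^\star=1-\sum_{b_1,\dots,b_k}\max_a\Big(c_a\prod_{r=1}^k\Pi_{ab_r}\Big).$$

**Theorem 1 (Bayes risk of the graph).**

*(i) Every rule that computes $\hat y_i$ from the lists $N_1,\dots,N_n$, the pairs $(x_j,y_j)_{j\ne i}$ and the model parameters satisfies*
$$\mathrm{Err}=1-\mathbb E\,\mathsf p(\hat y_i\mid v_i)+o(1)\ \ge\ \mathcal E^\star-o(1).\tag{3}$$

*(ii) If the classes are distinct and $n_{[l]}\to\infty$, there is a rule with $\mathrm{Err}\to\mathcal E^\star$. It uses only $W$, the labels on $\mathcal S$ and $(c,\Pi)$, and takes $O(n)$ arithmetic operations.*

For symmetric mixtures, $\mathcal E^\star$ is the error of a plurality vote of the neighbors, and it is below chance for every $\varepsilon>0$. There is thus no analogue of the Kesten–Stigum threshold of the sparse two-community block model, below which a vanishing fraction of labels does not allow better than chance classification [14].

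We now turn to algorithm (1), first with a fixed fraction of labels as in [4].

**Theorem 2 (Many labels).** *Let $\gamma=1$, $n_{[l]}/n\to\ell\in(0,1)$, and $\alpha=\alpha_n\le0$ with $n^{\alpha/3}\to\zeta\in[0,1]$. Let $U$ be the unique $K\times K$ solution of*
$$U=\ell\,\tilde\Pi+(1-\ell)\Big[\frac1kU+\frac{k-1}kR\big(\ell\zeta I+(1-\ell)U\big)\Big].\tag{4}$$
*Then*
$$F_{ia}=\frac1k\sum_{j\in N_i\cap\mathcal S}\zeta\,1_{y_j=a}+\frac1k\sum_{j\in N_i\setminus\mathcal S}U_{y_ja}+o_P(1).\tag{5}$$
*Given $y_i=b$, the pairs $(y_j,1_{j\in\mathcal S})$, $j\in N_i$, converge in law to $k$ independent draws from $\Pi_{b\cdot}\otimes\mathrm{Bernoulli}(\ell)$.*

For few labels we use the scores $\hat F^\circ_{ia}=\hat F_{ia}-\sum_b(n_{[l]b}/n_{[l]})\hat F_{ib}$, which give the same decisions as $\hat F_{ia}$.

**Theorem 3 (Few labels).** *Let $\alpha=-1$ and fix $\gamma\in(0,1]$. Suppose that $n_{[l]}=o(n)$ and $\log n_{[l]}/\log n\to\nu\in(0,1]\setminus\{\frac13,\frac23\}$. Let $m_0$ be the least integer $m\ge0$ with $\nu+m/3>2/3$, and let $\beta=\gamma^2(k-1)/(k-\gamma^2)$. Then*
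$$\hat F^\circ_{ia}=\kappa_a+\frac{\gamma^2}{k-\gamma^2}\sum_bv_{ib}\sum_{m\ge m_0}\beta^m\Big(\frac{(\Pi R^m)_{ab}}{\pi_b}-1\Big)+o_P(1),\tag{6}$$
*where the random offsets $\kappa_a$ do not depend on $i$, and are zero if $\gamma<1$.*

To remove the offsets, we *recenter* each column of $\hat F^\circ_{[u]}$ by subtracting the mean of the middle half of its ordered entries. Let $Q$ denote the standard Gaussian tail function.

**Corollary 1.** *Suppose that the mixture is symmetric.*

*(i) In the setting of Theorem 3, $\mathrm{Err}\to\mathcal E^\star$ if $\gamma<1$. The same holds for $\gamma=1$ after recentering.*

*(ii) In the setting of Theorem 2, $\mathrm{Err}\to\mathcal E^\star$ for*
$$\alpha=\frac{3\log\zeta^\star}{\log n},\qquad\zeta^\star=\frac{\ell\varepsilon}{\ell+(1-\ell)(1-\frac1k)(1-\varepsilon^2)}.$$
*For fixed $\alpha<0$ and $k\ge3$, instead, $\mathcal E^\star<\liminf\mathrm{Err}\le\limsup\mathrm{Err}\le\mathcal E^\star+k\ell$.*

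*(iii) In the setting of Theorem 2 with $K=2$, let $n\to\infty$ and then $k\to\infty$ with $k\varepsilon^2\to\Lambda\in(0,\infty)$. The upper and lower limits of the error tend to the following values.*

| Method | Error |
|---|---|
| Bayes risk of the graph | $Q(\sqrt\Lambda)$ |
| $\alpha=0$ | $Q(\sqrt{\ell\Lambda})$ |
| any fixed $\alpha<0$ | $Q(\sqrt{(1-\ell)\Lambda})$ |

Three consequences deserve mention.

(a) *Labels can hurt.* With a fixed $\alpha<0$, a labeled hub is clamped to a value that its large degree makes negligible. An unlabeled hub learns its class from its many neighbors and passes it on.

(b) *Unlabeled data help.* For $\mathcal N(\pm\mu,I_p)$ with $n^\nu$ labels, $0<\nu<1$, apply Theorem 1(i) to the graph built on the labeled points and the test point alone. This replaces $\Delta$ by $\sqrt\nu\,\Delta$, which strictly increases the risk.

(c) *Sparsification has a cost.* With a common covariance and $\|\mu_a-\mu_b\|=O(1)$, the scaling of the means in [4], all $\Delta_{ab}$ vanish and $\mathcal E^\star=1-\max_ac_a$. Optimality here always refers to rules that see $x_i$ only through the graph.

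## 4. PROOFS

We write "whp" for "with probability tending to one". Limits of random quantities are in probability. Measures on vertices are row vectors, and $C$ denotes constants independent of $n$.

### 4.1. Proof of Proposition 1

**Lemma 1.** *We have $\sum_{j\in H_b}\omega_j\to\sqrt{2/3}\,c_be^{h_b}$, $\mathbb P(j\in H)\to0$, and*
$$\mathbb E\sum_jn^{-2/3}e^{\eta_j}=O(1),\qquad\mathbb E\sum_{j\notin H}n^{-2/3}e^{\eta_j}=o(1).\tag{7}$$
*If $n_{[l]}/n\to\ell$, then $\rho_b(\mathcal S)\to\ell$.*

*Proof.* Condition on $y_j=b$. Uniformly in $s\in[0,2]$,
$$\begin{aligned}\log\mathbb Ee^{s\eta_j}&=s\theta\operatorname{tr}C_b-\tfrac12\log\det(I+2s\theta C_b)-\tfrac23sL\\&=s^2\big(\tfrac13L+h_b\big)-\tfrac23sL+o(1),\end{aligned}$$
since the cubic remainder is $O(\theta^3V)=O(\theta L)$. In particular, $\mathbb Ee^{\eta_j}=n^{-1/3}e^{h_b+o(1)}$, so $\mathbb P(j\in H)\le n^{-1/3+o(1)}$.

Taking $s=1+t/\sqrt L$ shows that, under the law tilted by $e^{\eta_j}$, the variable $\eta_j/\sqrt L$ converges to $G\sim\mathcal N(0,2/3)$. This gives (7), as well as
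$$n\,\mathbb E[\omega_j1_{j\in H}\mid y_j=b]\to e^{h_b}\,\mathbb Ee^{-3G^2/8}=\sqrt{2/3}\,e^{h_b}.$$
The variables $\omega_j1_{j\in H_b}$ are independent and at most $n^{-2/3+o(1)}$. Their sums over all indices and over $\mathcal S$ therefore have vanishing variance. ∎

Since $\omega_j=n^{-2/3+o(1)}$ on $H$, the first assertion of Proposition 1 follows. The next lemma uses the classical Poisson approximation of Gaussian extremes (see [15]), while keeping track of which indices are extreme.

**Lemma 2.** *Let $x\sim\mathcal N(\mu_a,C_a)$ be independent of the sample, and let $N(x)$ be its ordered list of $k$ nearest sample points. The total variation distance between $q_a^{\otimes k}$ and the law of $N(x)$ given the sample tends to zero. The same holds with one sample point deleted.*

*Proof.* Deleting a point does not affect Lemma 1 or the argument below. Put $\tilde x_j=x_j-\mu_a$. Ranking by increasing distance from $x$ is the same as ranking by decreasing
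$$\xi_j=\theta\big(2(x-\mu_a)^T\tilde x_j-\|\tilde x_j\|^2+\operatorname{tr}C_1\big)-2L+\tfrac12\log L.$$
Given the sample, $(\xi_j)$ is Gaussian with covariances $4\theta^2\tilde x_j^TC_a\tilde x_{j'}$.

*Moments.* The Hanson–Wright inequality [16] states that, for a standard Gaussian vector $z$ and a matrix $M$,
$$\mathbb P\big(|z^TMz-\operatorname{tr}M|>C(\|M\|_F\sqrt t+\|M\|t)\big)\le2e^{-t}.$$
Put $z_j=x_j-\mu_{y_j}$. By a union bound, whp all the $z_j^TC_az_{j'}$ lie within $O(\sqrt{VL})$ of their means. Since $\|\mu_b-\mu_a\|^2=O(1/\theta)$, whp all the linear forms $z_j^T(\mu_b-\mu_a)$ and $z_j^TC_a(\mu_b-\mu_a)$ are $O(\sqrt{L/\theta})$. As $\theta L\to0$, the conditional moments satisfy, uniformly over $j\ne j'$ and with $b=y_j$,
$$\begin{aligned}\mathbb E\xi_j&=-\tfrac43L+\tfrac12\log L+\eta_j-g_{ab}+o(1),\\\operatorname{Var}\xi_j&=\tfrac43L+2h_{ab}+o(1),\qquad\operatorname{Cov}(\xi_j,\xi_{j'})=o(1).\end{aligned}$$
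Here
$$g_{ab}=\theta\operatorname{tr}(C_b-C_1)+\theta\|\mu_a-\mu_b\|^2,\qquad h_{ab}=2\theta^2(\operatorname{tr}C_aC_b-V).$$
Both are bounded, and $h_{ab}-g_{ab}\to h_a+h_b-g_b-\Delta_{ab}$.

*Densities.* Apply the identity
$$\frac{u^2}{2\sigma^2}=u-\frac{\sigma^2}2+\frac{(u-\sigma^2)^2}{2\sigma^2}$$
with $u=t-\mathbb E\xi_j$ and $\sigma^2=\operatorname{Var}\xi_j$. Dropping the last term bounds the density of $\xi_j$ at $t$ by $Cn^{-2/3}e^{\eta_j-t}$. Hence, for all $j$ and $t$,
$$\mathbb P(\xi_j>t\mid\text{sample})\le Cn^{-2/3}e^{\eta_j-t}.\tag{8}$$

For a hub and bounded $t$, the last term equals $3\eta_j^2/(8L)+o(1)$. The density is then a numerical constant times $(1+o(1))\,\omega_je^{h_{ab}-g_{ab}-t}$. By Lemma 1, this equals $(1+o(1))Z_aq_a(j)e^{-t}$ for a constant $Z_a>0$.

For a fixed number of distinct hubs, the off-diagonal covariances change the inverse covariance matrix by $o(L^{-2})$ and the determinant by a factor $1+o(1)$. The displacements $u$ are $O(L)$. So the joint density of $(\xi_{j_1},\dots,\xi_{j_m})$ is
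$$(1+o(1))\prod_{r=1}^mZ_a\,q_a(j_r)\,e^{-t_r},\tag{9}$$
uniformly over the hubs and over bounded $t_1,\dots,t_m$.

*The top $k$ indices.* Fix $M>0$. Among the hubs with $\xi_j\in[-M,M]$, let $N^M$ list the $k$ with largest values; it is undefined if there are fewer than $k$.

Fix distinct hubs $J=(j_1,\dots,j_k)$ and condition on their values $M>t_1>\dots>t_k>-M$. Consider the number of other hubs with values in $(t_k,M]$. By (9) and $\max_jq_a(j)\to0$, its $r$-th factorial moment tends to $[Z_a(e^{-t_k}-e^{-M})]^r$, uniformly. By the Bonferroni inequalities, this number is zero with probability tending to $\exp(-Z_a(e^{-t_k}-e^{-M}))$. Integrating (9) gives, uniformly in $J$,
$$\mathbb P(N^M=J\mid\text{sample})=(p_M+o(1))\,q_a^{\otimes k}(J),$$
where $p_M$ is the probability that a Poisson process of intensity $Z_ae^{-t}$ on $[-M,M]$ has at least $k$ points.

Lists with repetitions have $q_a^{\otimes k}$-mass $o(1)$. When $N^M$ is defined, it equals $N(x)$ unless some $\xi_j>M$ or some non-hub has $\xi_j>-M$. By (7) and (8), this has probability $O(e^{-M})+o(1)$. Let $M\to\infty$, so that $p_M\to1$. ∎

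To finish the proof of Proposition 1, let $N^H(x)$ list the $k$ hubs nearest to $x$. By Lemma 2, $N^H(x)=N(x)$ whp. Thus the law of $N^H(x)$ given $\mathcal F$ is also within $o_P(1)$ of $q_a^{\otimes k}$.

Given $\mathcal F$, the non-hubs are independent, each with its Gaussian law conditioned on an event of probability $1-o(1)$. Couple each $N^H(x_j)$ maximally with a list $J_j\sim q_{y_j}^{\otimes k}$, independently over $j\notin H$. There are $o_P(n)$ mismatches. Finally, Lemma 2 with point $j$ deleted gives $\mathbb P(N_j\not\subset H)\to0$. Hence $N_j=N^H(x_j)$ for all but $o_P(n)$ non-hubs. ∎

This construction ignores $\mathcal S$ and is exchangeable in the indices.

### 4.2. Random walks on the reduced graph

Let $W^*$ be the bipartite multigraph with one edge $\{j,J_{jr}\}$ for each $j\notin H$ and $r\le k$. Denote its degrees, transition matrix and walk by $d^*,P^*,X^*$; the walk stays put at an isolated vertex.

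Non-hubs have $d^*_j=k$. For $j\in H_b$, put $\bar d_j=kn\pi_b\rho_b(j)=n^{1/3+o(1)}$. Chernoff's bound and a union bound give, whp,
$$d_j^*=(1+o(1))\,\bar d_j\quad\text{uniformly on }H.\tag{10}$$

**Lemma 3.** *Fix $t$ and a starting index. The walks $X$ and $X^*$ can be coupled so that, whp over the data and the walks, they agree up to time $t$, every non-hub visited has $d_j=k$, and every hub visited has $d_j=n^{1/3+o(1)}$.*

*Proof.* Call $j$ bad if $j\in H$ or $N_j\ne J_j$. Each pair of mutual neighbors contains a bad index. Hence $\sum_{j,j'}|W_{jj'}-W^*_{jj'}|$ is at most a constant times the number of bad indices, and has expectation $o(n)$. For every $j$,
$$d_j\,\|P(j,\cdot)-P^*(j,\cdot)\|_1+|d_j-d_j^*|\le3\sum_{j'}|W_{jj'}-W^*_{jj'}|.$$

From a uniform start, the law of $X_s$ is at most $d_j/(kn)$ at all times, because this holds at time zero and $(d_j)$ is invariant. Stepwise maximal coupling therefore fails with probability $o(1)$, and $\mathbb E|d^*_{X_s}/d_{X_s}-1|\to0$. The degree statements follow from (10) and integrality. Exchangeability transfers the result to any fixed starting index. ∎

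On the hubs, separating the steps that return along the same edge gives
$$(P^*)^2=\frac1kI+\frac{k-1}kB,\qquad B(j,j')=\frac1{(k-1)d_j^*}\sum_{o\notin H}\sum_{r\ne r'}1\{J_{or}=j,\ J_{or'}=j'\}.\tag{11}$$
Thus $(P^*)^{2s}=\sum_m\mathsf b_{s,m}B^m$ on $H$, where $\mathsf b_{s,\cdot}$ is the binomial law with parameters $s$ and $1-1/k$.

For a probability vector $w$, write $\rho[w]=\sum_bw_b\rho_b$. By (10), uniformly over non-hubs $j$,
$$n\,(\rho[w]P^*)(j)=\frac1k\sum_{r=1}^k\frac{w_{b_r}}{\pi_{b_r}}+o(1),\qquad b_r=y_{J_{jr}}.\tag{12}$$

**Lemma 4.** *Let $S$ be a nonempty $\mathcal F$-measurable set of non-hubs of class $a$, with $|S|=o(n)$. Let $\lambda$ be the law of $X_1^*$ when $X_0^*$ is uniform on $S$, and let $w=(\lambda(H_b))_b$. Fix $m\ge0$ and $\delta>0$.*

*(i) If $|S|\to\infty$, then $w\to\Pi_{a\cdot}$.*

*(ii) If $|S|n^{m/3}\le n^{2/3-\delta}$, then whp $\lambda B^mP^*$ is supported on $o(n)$ vertices.*

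*(iii) If $|S|n^{m/3}\ge n^{2/3+\delta}$, then $\|\lambda B^m-\rho[wR^m]\|_1\to0$.*

*Proof.* Condition on $\mathcal F$. The measure $\lambda$ is the empirical law of $k|S|$ independent draws from $q_a$. This proves (i) and gives $\mathbb E\|\lambda-q_a\|_2^2\le1/|S|$. By Cauchy–Schwarz, (iii) follows for $m=0$. Each multiplication by $B$ or $P^*$ enlarges a support by a factor at most $n^{1/3+o(1)}$, which proves (ii).

For (iii) with $m\ge1$, we create independence by splitting the graph, as in subsampled power iteration [17]. Fix an integer $M$. Partition the non-hubs outside $S$ into groups $I_1,\dots,I_M$, each containing $(c_b+o(1))n/M$ points of every class $b$. Set
$$B_u(j,j')=\frac M{(k-1)\bar d_j}\sum_{o\in I_u}\sum_{r\ne r'}1\{J_{or}=j,\ J_{or'}=j'\}.$$
As in (10), whp all row sums of $B_u$ are $1+o(1)$. Also $B\ge(1-o(1))M^{-1}\sum_uB_u$ entrywise. Hence $\lambda B^m$ is within $o_P(1)$ in $\ell^1$ of the average of $\lambda B_{u_1}\cdots B_{u_m}$ over all tuples. The tuples with a repetition form a fraction at most $m^2/M$. Since $M$ is arbitrary, it suffices to treat distinct $u_1,\dots,u_m$, for which all factors are independent.

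Put $\lambda_0=\lambda$, $\bar\lambda_0=q_a$, $\lambda_s=\lambda_{s-1}B_{u_s}$ and $\bar\lambda_s=\lambda_{s-1}\mathbb EB_{u_s}$. Directly from the definitions,
$$\mathbb EB_u(j,j')=(1+o(1))\,R_{y_jy_{j'}}\,\rho_{y_{j'}}(j').\tag{13}$$
Let $\rho=\sum_b\rho_b$. For $E\subset H$, the mass $\lambda_s(E)$ is a sum over $o\in I_{u_s}$ of terms that are independent given $\lambda_{s-1}$. Bounding their second moments gives
$$\operatorname{Var}(\lambda_s(E)\mid\lambda_{s-1})\le Cn\,\rho(E)\sum_j\rho(j)\frac{\lambda_{s-1}(j)^2}{\bar d_j^{\,2}}\le n^{-1/3+o(1)}\rho(E)\,\|\lambda_{s-1}\|_2^2.\tag{14}$$

Take $E=H_b$ and use $\|\lambda_{s-1}\|_2\le\|\lambda_{s-1}\|_1=1+o_P(1)$. Induction with (13) gives $\lambda_s(H_b)-(wR^s)_b\to0$. Consequently $\|\bar\lambda_m-\rho[wR^m]\|_1\to0$, and whp $\|\bar\lambda_s\|_2^2\le n^{-2/3+o(1)}$ for $0\le s\le m$.

Next sum (14) over singletons and apply Markov's inequality. Whp,
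$$\|\lambda_s-\bar\lambda_s\|_2^2\le n^{-1/3+o(1)}\big(\|\lambda_{s-1}-\bar\lambda_{s-1}\|_2^2+n^{-2/3}\big).$$
Iterating from $\|\lambda_0-\bar\lambda_0\|_2^2\le n^{o(1)}/|S|$ yields
$$\|\lambda_m-\bar\lambda_m\|_1^2\le|H|\,\|\lambda_m-\bar\lambda_m\|_2^2\le n^{2/3+o(1)}\Big(\frac{n^{-m/3}}{|S|}+\frac1n\Big)\to0.\qquad∎$$

**Lemma 5.** *Let $\mathsf u$ be the uniform law on the vertices. For each $\delta>0$, each sufficiently large fixed even $t$ and each fixed index $j$, whp $\|P^t(j,\cdot)-\mathsf u\|_1\le\delta$.*

*Proof.* By Lemma 3 we may use $P^*$, and whp $j\notin H$. With $S=\{j\}$, we have $(P^*)^{2s+2}(j,\cdot)=\sum_m\mathsf b_{s,m}\lambda B^mP^*$. Lemma 4(iii) applies to every $m\ge3$. As $m\to\infty$, $wR^m\to\pi$ uniformly in $w$, and (12) gives $\|\rho[\pi]P^*-\mathsf u\|_1\to0$. Finally, since $k\ge2$, the binomial weight of any bounded range of $m$ vanishes as $s\to\infty$. ∎

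We record a consequence for the case $n_{[l]}\to\infty$, $n_{[l]}=o(n)$. Let $\sigma_a$ be uniform on $\mathcal S_a$, and let $\lambda^a$ be the measure of Lemma 4 for $S=\mathcal S_a\setminus H$. This set has size $(c_a+o_P(1))n_{[l]}$. Averaging Lemma 3 over $\mathcal S$ gives
$$\Big\|\sigma_aP^{2s+2}-\sum_m\mathsf b_{s,m}\lambda^aB^mP^*\Big\|_1\to0.\tag{15}$$
If a vector $f$ has $\|f\|_1\to0$, or is supported on $o_P(n)$ vertices, then $nf(i)\to0$ at a uniform unlabeled index $i$. Thus Lemma 4, (12) and Proposition 1 give
$$n(\lambda^aB^mP^*)(i)=o_P(1)+\begin{cases}0&\text{under the condition of Lemma 4(ii)},\\[2pt]\dfrac1k\displaystyle\sum_bv_{ib}\dfrac{(\Pi R^m)_{ab}}{\pi_b}&\text{under that of Lemma 4(iii)}.\end{cases}\tag{16}$$

### 4.3. Proof of Theorem 1

(i) Fix $i$ and let $\mathcal D=(x_j,y_j)_{j\ne i}$. By exchangeability,
$$\mathbb P(i\in N_j\text{ for some }j)\le\mathbb P(i\in H)+k\,\mathbb P(N_1\not\subset H)\to0.$$
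Outside this event, the other lists are determined by $\mathcal D$. So $\hat y_i$ agrees whp with a function of $(\mathcal D,N_i)$ and any independent randomization.

By Lemma 2, the law of $(y_i,N_i)$ given $\mathcal D$ is within $o_P(1)$ of the law $c_aq_a^{\otimes k}(J)$. Under the latter, the factors $\rho_b(j)$ cancel in Bayes' formula, and the posterior of the class is $\mathsf p(\cdot\mid v_i)$. This proves the equality in (3). The inequality follows from $\mathbb E\max_a\mathsf p(a\mid v_i)\to1-\mathcal E^\star$. In particular, *a rule attains $\mathcal E^\star$ if whp it selects a maximizer of $\mathsf p(\cdot\mid v_i)$.*

(ii) The matrix $(\Delta_{ab})$ is a limit of squared Euclidean distance matrices, so it is the squared distance matrix of $K$ points. These points are distinct, so the Gaussian kernel matrix $(e^{-\Delta_{ab}})$ is positive definite. Hence $\Pi$ and $R$ are invertible.

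Discarding labels if necessary, assume $n_{[l]}=o(n)$. With eight sparse matrix-vector products per class, compute
$$\Phi_{ia}=n\Big[\sigma_aP^2\Big(\frac{kP^2-I}{k-1}\Big)^3\Big](i).$$
By (11) and (15), the vector in brackets is within $o_P(1)$ in $\ell^1$ of $\lambda^aB^3P^*$. The condition of Lemma 4(iii) always holds for $m=3$. So (16), written for column vectors, gives
$$k\operatorname{diag}(\pi)(\Pi R^3)^{-1}\Phi_i=v_i+o_P(1).$$
Rounding recovers $v_i$ whp, and the rule outputs a maximizer of $\mathsf p$. ∎

### 4.4. Proof of Theorem 2

The right side of (4) is a contraction in the maximum norm, with constant at most $1-\ell$. So $U$ exists and is unique. The last assertion of the theorem follows from Proposition 1 and $\rho_b(\mathcal S)\to\ell$.

Let $e_b$ be the $b$-th unit row vector. Define a bounded function on the vertices by
$$\phi(j)=\begin{cases}e_{y_j}&j\in\mathcal S\setminus H,\\\zeta e_{y_j}&j\in\mathcal S\cap H,\\U_{y_j\cdot}&j\in H\setminus\mathcal S,\\\frac1k\sum_r\phi(J_{jr})&\text{otherwise.}\end{cases}$$
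By construction, $P^*\phi=\phi$ at unlabeled non-hubs. For an unlabeled $j\in H_b$,
$$d_j^*\,(P^*\phi)(j)=\sum_{o\notin H}\sum_r1\{J_{or}=j\}\,\phi(o).$$
Given $\mathcal F$, the terms indexed by $o$ are independent and bounded, with total variance $O(\bar d_j)$.

To compute the mean, note that class $a$ contributes $(1+o(1))\bar d_j\tilde\Pi_{ba}$ edges on average, of which a fraction $\ell+o(1)$ come from labeled points. A labeled point of class $a$ has $\phi(o)=e_a$. An unlabeled one has
$$\mathbb E[\phi(o)\mid\mathcal F,J_{or}=j]=\frac1kU_{b\cdot}+\frac{k-1}k\big[\Pi(\ell\zeta I+(1-\ell)U)\big]_{a\cdot}+o(1).$$
By (4), the mean of the sum is $\bar d_j(U_{b\cdot}+o(1))$. Bernstein's inequality, a union bound and (10) show that whp $P^*\phi-\phi=o(1)$ uniformly outside $\mathcal S$. The same argument gives $P^*(j,\mathcal S)=\ell+o(1)$ uniformly on $H$.

Let $\tau^*$ be the hitting time of $\mathcal S$ by $X^*$. For fixed $m$ and an unlabeled non-hub $i$, it follows that
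$$\phi(i)=\mathbb E_i\,\phi(X^*_{\tau^*\wedge2m})+o(1),\qquad\mathbb P_i(\tau^*>2m)\le(1-\ell)^m+o(1).$$
Apply Lemma 3 up to time $2m$. Whp $d_i=k$, and then the integrand in (2) is at most one because $\alpha\le0$. On the event of that lemma and $\{\tau\le2m\}$, the factor $(d_{X_\tau}/k)^\alpha$ equals $1$ at a non-hub and $\zeta+o(1)$ at a hub. Therefore
$$\|F_{i\cdot}-\phi(i)\|_\infty\le C(1-\ell)^m+o_P(1).$$
Letting $m\to\infty$, and using $N_i=J_i$ whp, proves (5). ∎

### 4.5. Proof of Theorem 3

For $\alpha=-1$, reversing the paths in (2) gives $\hat F_{ia}=nf_a(i)$, where
$$f_a(j)=\sum_{t\ge0}\gamma^t\,\mathbb P_{\sigma_a}(X_t=j,\ \tau^+>t),\qquad\tau^+=\min\{t\ge1:X_t\in\mathcal S\}.$$
Fix $a$. A superscript $\circ$ denotes subtraction of the weighted average over classes, as for $\hat F^\circ$. Put $f^{(T)}=\sum_{t<T}\gamma^t\sigma_a^\circ P^t$.

*Short paths.* For fixed $T$,
$$\mathbb P_{\sigma_a}(\tau^+\le T)\to0.\tag{17}$$
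Indeed, from a fixed labeled index, exchangeability bounds the probability of visiting another labeled index by $Tn_{[l]}/(n-1)$. A return to the starting index has probability $o(1)$ by Lemma 3, since $P^*(j,j')\le k/d_j^*\to0$ at hubs $j$.

The term $t=0$ of $f^{(T)}$ vanishes outside $\mathcal S$. The odd terms are supported on $H$, up to $o_P(1)$ in $\ell^1$. The remaining terms are given by (15) and (16). Here Lemma 4(ii) applies for $m<m_0$ and Lemma 4(iii) for $m\ge m_0$, by the assumption on $\nu$. Moreover,
$$\sum_{s\ge0}\gamma^{2s+2}\mathsf b_{s,m}=\frac{k\gamma^2}{k-\gamma^2}\beta^m,\qquad\sum_ac_a(\Pi R^m)_{ab}=\pi_b,$$
and $(\Pi R^m)_{ab}-\pi_b$ decays geometrically. By dominated convergence, $nf^{(T)}(i)$ differs from the explicit sum in (6) by at most $\delta_T+o_P(1)$, where $\delta_T\to0$ as $T\to\infty$.

If $\gamma<1$, then (17) gives $\|f_a^\circ-f^{(T)}\|_1\le2\gamma^T/(1-\gamma)+o_P(1)$. This proves (6) with $\kappa_a=0$.

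*Long paths when $\gamma=1$.* We use a Poisson equation, in the spirit of [18]. By Lemma 5 there is a fixed $t_0$ such that
$$\mathcal G=\{j:\|P^{t_0}(j,\cdot)-\mathsf u\|_1\le\tfrac12\}$$
contains all but $o_P(n)$ vertices. The $t_0$-step laws of any two members of $\mathcal G$ overlap, so $\mathcal G$ lies in a single connected component $\Gamma$. We claim that, for any row vector $f$ and $\psi=f(I-P)$,
$$\min_{\kappa\in\mathbb R}\sum_{j\in\mathcal G}|f(j)-\kappa d_j|\le2t_0\|\psi\|_1.\tag{18}$$

To see this, restrict both vectors to $\Gamma$, where $\psi$ has total mass zero. Run the walk until it hits $\mathcal G$, and then for $t_0$ further steps. Let $Y$ be the transition matrix to the final position, and let $O$ be the matrix of expected numbers of visits strictly before the final time. Then $O(I-P)=I-Y$, and each row of $O$ has mass at most $t_0$ on $\mathcal G$.

Every row of $Y$ is within $1/2$ of $\mathsf u$ in $\ell^1$. Since $\psi$ has mass zero, $\|\psi Y^r\|_1\le2^{-r}\|\psi\|_1$. Hence $f'=\sum_{r\ge0}\psi Y^rO$ solves $f'(I-P)=\psi$ and has $\ell^1$ norm at most $2t_0\|\psi\|_1$ on $\mathcal G$. The difference $f-f'$ is invariant on $\Gamma$, so it is a multiple of $(d_j)$. This proves (18).

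Now let $\chi_a$ be the law of $X_{\tau^+}$ started from $\sigma_a$. Telescoping gives $f_a(I-P)=\sigma_a-\chi_a$, and therefore
$$(f_a^\circ-f^{(T)})(I-P)=\sigma_a^\circ P^T-\chi_a^\circ.$$
Given $\delta>0$, Lemma 5 averaged over $\mathcal S$ yields $\|\sigma_a^\circ P^T\|_1\le2\delta+o_P(1)$ for large even $T$. By (17), $\chi_a$ is within $o_P(1)$ of the image of $\sigma_aP^T$ under the hitting kernel of $\mathcal S$. Hence $\|\chi_a^\circ\|_1\le2\delta+o_P(1)$ as well.

By (18), on $\mathcal G$ the vector $f_a^\circ-f^{(T)}$ is a multiple of $(d_j)$, up to an $\ell^1$ error of $8t_0\delta+o_P(1)$. Whp $i\in\mathcal G$ and $d_i=k$, so this multiple contributes an offset independent of $i$. Letting $\delta\to0$ and $T\to\infty$ sufficiently slowly with $n$ proves (6). ∎

### 4.6. Proof of Corollary 1

For a symmetric mixture, $\mathsf p(a\mid v)\propto e^{\Delta v_a}$. By Section 4.3, a rule is optimal if whp it selects a maximizer of $v_{ia}$.

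(i) We have $(\Pi R^m)_{ab}/\pi_b-1=\varepsilon^{2m+1}(K1_{a=b}-1)$. The sum in (6) is thus a positive constant times $Kv_{ia}-k$, which settles the case $\gamma<1$.

For $\gamma=1$, Proposition 1 and (6) show that the empirical law of $\hat F^\circ_{ia}-\kappa_a$ over the unlabeled points converges to a law that does not depend on $a$. The mean of the middle half is weakly continuous and commutes with translations. Recentering therefore removes $\kappa_a$, up to a constant common to all classes and an $o_P(1)$ error.

(ii) The solution of (4) has the form $U=uI+u'11^T$, where
$$u=\ell\varepsilon+(1-\ell)\Big[\frac uk+\frac{k-1}k\varepsilon^2\big(\ell\zeta+(1-\ell)u\big)\Big].$$
In particular $u>0$. By (5), the decision is asymptotically a vote in which labeled neighbors have weight $\zeta$ and unlabeled neighbors have weight $u$. Solving $u=\zeta$ gives $\zeta=\zeta^\star\in(0,1)$, for which the vote is a plurality vote.

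For fixed $\alpha<0$ we have $\zeta=0$. The vote is still a plurality vote when no neighbor is labeled, which has limiting probability at least $1-k\ell$. With (3), this gives the upper bound. For the lower bound, consider the event that $k-1\ge2$ neighbors are labeled and of class 1, while the last is unlabeled and of class 2. It has positive limiting probability. On it, the algorithm selects class 2 whp, although $\mathsf p$ strictly prefers class 1. The strict inequality follows from (3).

(iii) The vote in favor of the true class is $\sum_{r\le k}w_rs_r$, with all variables independent. Here $s_r=\pm1$ has mean $\varepsilon$, and $w_r$ equals $\zeta$ with probability $\ell$ and $u$ otherwise. The limit points of the error lie between the probabilities that this sum is negative and that it is nonpositive. By the central limit theorem, as $k\to\infty$ both tend to
$$Q\Big(\sqrt\Lambda\,\lim_k\frac{\mathbb Ew_1}{\sqrt{\mathbb Ew_1^2}}\Big).$$
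For equal weights the ratio is $1$, which gives the Bayes risk. For $\alpha=0$ we have $\zeta=1$ and $u=O(\varepsilon)\to0$, so the ratio tends to $\sqrt\ell$. For $\zeta=0$ it equals $\sqrt{1-\ell}$. ∎

## 5. CONCLUDING REMARKS

For fixed $k$ and large dimensional Gaussian mixtures, the nearest neighbor graph routes almost all its edges through a vanishing fraction of the data. This structure yields the Bayes risk of the graph and the limiting scores of Laplacian regularization. For symmetric mixtures it has two practical implications: (i) with many labels, a slightly negative $\alpha$ that equalizes the weights of labeled and unlabeled hubs is optimal; (ii) with few labels, in the range of Theorem 3, the PageRank normalization singled out in [4] is optimal once it is damped or recentered.

The results are asymptotic, and the approximations involved may converge only logarithmically in $n$. They do not cover $k$ growing jointly with $n$, non-Gaussian data, or the behavior of (1) at $\nu\in\{0,1/3,2/3\}$. At those exponents the rule of Theorem 1(ii) still attains the Bayes risk, provided that the classes are distinct and $n_{[l]}\to\infty$.
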